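# A LOGARITHMIC LAW FOR THE CONTACT AREA IN ONE-STEP ELASTO-PLASTIC CONTACT WITH ROUGH OBSTACLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frictionless contact of a periodic von Mises layer with a rigid obstacle is studied at small strains, for one implicit time step from the virgin state. The obstacle has homogeneous self-affine roughness and is smoothed at wavelength $1/\zeta$. Weierstrass profiles and almost all Gaussian surfaces with a power-law spectrum are included. For a fixed load $P$, large $\zeta$, and zero or weak hardening, the load-bearing area is shown to lie between two constant multiples of $P/(\sigma_y\sqrt{\log\zeta})$, where $\sigma_y$ is the yield stress. Hence this model has no finite hardness in the sense of Bowden and Tabor. Without hardening and without smoothing, the contact pressure is a singular measure of full Hausdorff dimension, and the coincidence set has zero area. The proofs combine a Zygmund-type bound for the pressure, obtained from the Fenchel dual problem, with a boundary layer inequality for the primal problem.

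*2020 Mathematics Subject Classification.* 74M15, 74C05, 49N15, 42B25, 28A80.

*Key words and phrases.* Elasto-plastic contact, Fenchel duality, Hencky plasticity, Self-affine roughness, Real contact area, Zygmund measure.

## 1. INTRODUCTION

This paper concerns the size of the region through which an elasto-plastic body transmits a load to a rough obstacle. We work with the small-strain von Mises model after one implicit time step, as studied by Hintermüller and Rösel [8], and with its perfectly plastic limit, Hencky's model [18]. The Fenchel dual problem of [8] has two inequality constraints: a sign condition on the contact pressure and a pointwise yield condition in the bulk. A priori the pressure has no pointwise values, which is one reason for the regularization in [8]. We ask how far the yield condition controls the pressure. Does it keep the pressure bounded, or at least absolutely continuous, however rough the obstacle is?

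In contact mechanics an affirmative answer is the usual working hypothesis. Elastic multiscale models predict that the contact area shrinks to zero as finer roughness is added [1, 4, 14], and plasticity is expected to stop this process. Following Bowden and Tabor [2], the area is taken to be the load divided by a hardness of about $3\sigma_y$. Persson's theory [13, 14] describes the pressure by a diffusion in the magnification and imposes the hardness as an upper bound; see also [20]. For a Weierstrass profile, Gao and Bower [7] obtain a positive limiting area from an approximate recursion between scales, with a mean pressure near $6\sigma_y$. We refer to [12] for finite element results and to [5, Section 4.9] for a survey. On the other hand, asperities persist under heavy loads [3], and a scale-dependent hardness has been inferred from experiments [19] and prescribed in models [14, 21]. We are not aware of a rigorous derivation of any area law for rough contact from the field equations of plasticity.

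On the mathematical side, the relevant objects turn out to be Zygmund measures, whose averages change by a bounded amount from one dyadic scale to the next. Positive Zygmund measures can be singular [9, 15], and Makarov [10] analyzed them by martingale methods. Our bound for the pressure is a relative of the Zygmund regularity of quasiconformal vector fields [16]. We also compare minimizers with their translates, a device familiar from regularity theory; see, e.g., [17].

We determine the order of the load-bearing area for a periodic layer in frictionless contact with a homogeneously rough, self-affine obstacle. If the roughness is smoothed at wavelength $1/\zeta$, the load $P$ is fixed, and hardening is absent or weak, then
$$\text{load-bearing area}\ \asymp\ \frac{P}{\sigma_y\sqrt{\log\zeta}}\qquad\text{as }\zeta\to\infty,$$
and most of the load is carried at pressures of order $\sigma_y\sqrt{\log\zeta}$ (Theorem 5.2). A scale-dependent hardness thus arises in a material that has no internal length. A corresponding lower bound holds for every smooth obstacle (Theorem 4.2). In perfect plasticity without a cut-off, the pressure is singular and the bodies touch on a null set (Theorem 5.3). All these theorems concern one step from the virgin state. They are not claimed for the time-continuous flow theory.

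The proof supports Persson's picture of a pressure that diffuses across scales and is absorbed at zero. However, the yield condition bounds the *diffusivity* and not the pressure. The main step is the converse estimate, which shows that roughness forces fluctuations of order $\sigma_y$, on average over the scales and over the loaded region.

## 2. PROBLEM FORMULATION

Let $N\in\{2,3\}$, $d:=N-1$ and $\mathbb T:=\mathbb R^d/\mathbb Z^d$. The body occupies $\Omega:=\mathbb T\times(0,1)$, with points $(x,t)$, and is clamped on $\Gamma_d:=\mathbb T\times\{1\}$. The face $\Gamma_c:=\mathbb T\times\{0\}$, identified with $\mathbb T$, meets a rigid obstacle of height $\psi\in C(\mathbb T)$. Displacements $u=(u',u_N)$ belong to
$$V:=\{v\in H^1(\Omega)^N: v=0\text{ on }\Gamma_d\}$$
and are extended by zero to $t>1$. The symmetric gradient is $\varepsilon(u)$. The elasticity tensor $\mathbb C$ is constant, symmetric and positive definite. We normalize $\sigma_y=1$, and $\eta\in[0,1]$ is the hardening modulus.

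**Elimination of the plastic strain.** For a symmetric matrix $e$ set
$$W(e):=\min\Big\{\tfrac12\mathbb C(e-p):(e-p)+\tfrac\eta2|p|^2+|p|\ :\ p=p^\top,\ \operatorname{tr}p=0\Big\}.$$
One time step from the virgin state leads to
$$\inf\ E(u):=\int_\Omega W(\varepsilon(u))\quad\text{over }u\in V\text{ with }u_N\ge\psi\text{ on }\Gamma_c.\tag{EP}$$
For $\eta>0$ this is problem (2.14) of [8] with a scalar hardening modulus and zero initial data, posed in a periodic geometry and driven by the obstacle. For $\eta=0$ it is Hencky's problem. In that case the infimum need not be attained in $V$, so we work with almost minimizers.

The letters $c,C$ denote positive constants that depend only on $N$ and $\mathbb C$ unless stated otherwise. The function $W$ is convex, $0\le W(e)\le C|e|^2$, and
$$(\operatorname{tr}e)^2+\eta|e|^2\le CW(e),\qquad |e|\le C(W(e)+1).\tag{2.1}$$
Its conjugate is
$$W^*(\tau)=\tfrac12\mathbb C^{-1}\tau:\tau+\tfrac1{2\eta}|B(\tau)|^2,\qquad B(\tau):=[|\operatorname{dev}\tau|-1]^+\frac{\operatorname{dev}\tau}{|\operatorname{dev}\tau|}.$$
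For $\eta=0$ the second term stands for the constraint $B(\tau)=0$.

**Mollification.** The operators $\nabla$ and $\Delta$ act on $x$ only, and $\|\cdot\|_q$ is the norm of $L^q(\mathbb T)$. Let $G_r$ be the heat kernel of $\mathbb T$ at time $r^2$. For a function or measure $f$ we write $f_r:=G_r*f$, with convolution in $x$. Then
$$\partial_rf_r=2r\Delta f_r,\qquad (f_r)_\rho=f_{\sqrt{r^2+\rho^2}},\qquad \|\nabla^kG_r\|_1\le C_kr^{-k},\qquad r^2|\Delta G_r|\le CG_{\sqrt3r}.\tag{2.2}$$

## 3. FENCHEL DUALITY AND THE CONTACT PRESSURE

A symmetric field $\tau\in L^2(\Omega)^{N\times N}$ and a finite measure $\mu\ge0$ on $\mathbb T$ are *in equilibrium* if
$$\int_\Omega\tau:\varepsilon(v)=\int_{\mathbb T}v_N\,d\mu\qquad\text{for all }v\in V\cap C^1(\bar\Omega)^N.\tag{3.1}$$
The dual problem is
$$\max\ \int_{\mathbb T}\psi\,d\mu-\int_\Omega W^*(\tau)\quad\text{over all }(\tau,\mu)\text{ in equilibrium}.\tag{ED}$$

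**Proposition 3.1** (Duality). *Problem* (ED) *has a unique solution $(\sigma,\lambda)$, and its value $E_*$ equals $\inf$* (EP)*. For all $v\in V$ and $r>0$,*
$$E(v)\ge E_*+\int_{\mathbb T}v_N\lambda_r\,dx-\int_{\mathbb T}\psi\,d\lambda.\tag{3.2}$$

*Proof.* We use the following form of the Fenchel theorem [6, Chapter III, Theorem 4.1]. Let $\mathcal L$ be a bounded operator between Banach spaces, and let $\mathcal F\ge0$ be convex, and finite and continuous at some point of the range of $\mathcal L$. Then $\inf\mathcal F\circ\mathcal L=\max\{-\mathcal F^*(z):\mathcal L^*z=0\}$.

Take $\mathcal Lv=(\varepsilon(v),v_N|_{\Gamma_c})\in L^2\times C(\mathbb T)$ on $V\cap C^1(\bar\Omega)^N$. Let $\mathcal F(e,f)=\int_\Omega W(e)$ if $f\ge\psi$, and $\mathcal F=+\infty$ otherwise. The continuity condition holds at $v=(1+\max\psi)(1-t)e_N$. Hence (ED) has a solution, and $E_*$ is the infimum of $E$ over feasible $C^1$ fields. The solution is unique because $W^*$ is strictly convex and $\sigma$ determines $\lambda$.

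By density, $\int_\Omega\sigma:\varepsilon(v_r)=\int v_N\lambda_r\,dx$ for all $v\in V$. The inequalities of Jensen and Young give
$$E(v)\ge E(v_r)\ge\int_\Omega\sigma:\varepsilon(v_r)-\int_\Omega W^*(\sigma),$$
which is (3.2). For feasible $v$, letting $r\to0$ yields $E(v)\ge E_*$. $\square$

**Interpretation of the dual variables.** The field $\sigma$ is the stress and $\lambda$ is the contact pressure. The back stress $\alpha:=B(\sigma)$ satisfies $|\operatorname{dev}\sigma-\alpha|\le1$ and vanishes if $\eta=0$. The load is $P:=\lambda(\mathbb T)$, and we always assume $P>0$.

For feasible $u$, (2.1) gives $\int\psi\,dx\le-\int_\Omega\operatorname{div}u\le CE(u)^{1/2}$. Since $E_*\le P\max\psi$, it follows that
$$E_*\le2P\operatorname{osc}\psi+CP^2.\tag{3.3}$$

The work of the pressure on the roughness below the scale $r$ is
$$I(r):=\int_{\mathbb T}(\psi-\psi_{\sqrt2r})\,d\lambda=4\int_0^r\rho\int_{\mathbb T}\nabla\psi_\rho\cdot\nabla\lambda_\rho\,dx\,d\rho.\tag{3.4}$$
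The second expression follows by differentiating $\int\psi_\rho\lambda_\rho\,dx$. It is understood as an improper integral at $\rho=0$.

**Lemma 3.2** (Translations). *For $1\le k\le4$ and $r>0$,*
$$r^{2k}\|\nabla^k\sigma_r\|^2_{L^2(\Omega)}\le CI(r),\qquad r^{2k}\|\nabla^k\alpha_r\|^2_{L^2(\Omega)}\le C\eta I(r).$$
*In particular, $I\ge0$.*

*Proof.* The function $\frac12|B|^2$ is half the squared distance to a convex set, so it is convex with the 1-Lipschitz gradient $B$. It therefore exceeds its linearization at $\sigma$ by at least $\frac12|B(\tau)-B(\sigma)|^2$; see [11, Theorem 2.1.5]. The first-order optimality condition for (ED) now gives, for every pair in equilibrium,
$$\int\psi\,d(\lambda-\mu)+\int_\Omega\big(W^*(\tau)-W^*(\sigma)\big)\ge c\|\tau-\sigma\|^2_{L^2(\Omega)}+\tfrac1{2\eta}\|B(\tau)-\alpha\|^2_{L^2(\Omega)}.\tag{3.5}$$
The last term is omitted if $\eta=0$.

Choose for $(\tau,\mu)$ the translate of $(\sigma,\lambda)$ by $h\in\mathbb T$, and integrate against $G_{\sqrt2r}(h)\,dh$. The left-hand side becomes $I(r)$. For $f\in L^2(\Omega)$, Parseval's identity gives
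$$\int G_{\sqrt2r}(h)\|f(\cdot+h)-f\|^2_{L^2(\Omega)}\,dh=2\sum_{\xi\in2\pi\mathbb Z^d}\big(1-e^{-2r^2|\xi|^2}\big)\|\hat f(\xi,\cdot)\|^2_{L^2(0,1)}.$$
The claim follows from $y^ke^{-2y}\le C(1-e^{-2y})$ for $y\ge0$. $\square$

*Remark.* Every load $P>0$ is produced by some obstacle $\psi+s$, $s\in\mathbb R$. Indeed, the load $P(s)$ is a subgradient of the convex function $s\mapsto E_*$, which vanishes for $s\le-\max\psi$ and grows quadratically as $s\to\infty$. Moreover, $P=-\int_\Omega\sigma_{NN}$, so adding (3.5) for two values of $s$ shows that $P(s)$ is Lipschitz continuous.

**Lemma 3.3** (Zygmund-type bound). *Let $0<r\le1$.*

(i) *$r^4\|\Delta\lambda_r\|_2^2\le CI(r)/r$.*

(ii) *$r^2|\Delta\lambda_r|+r^3|\nabla\Delta\lambda_r|\le C+b(r)$ on $\mathbb T$, with a function $b(r)\ge0$ satisfying $\|b(r)\|_2^2\le C\eta I(r)/r$.*

(iii) *$r|\nabla\lambda_r|\le C(1+Pr)+\tilde b(r)$ on $\mathbb T$, where*
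$$\int_r^1\|\tilde b(\rho)\|_2^2\,\frac{d\rho}\rho\le C\eta\int_r^1\frac{I(\rho)}{\rho^2}\,d\rho.$$

*Proof.* Choose a smooth function $\Theta(t)$ with $\Theta(0)=1$, $\Theta=0$ for $t\ge r$, and $|\Theta^{(k)}|\le Cr^{-k}$ for $k\le2$. For $f=G_r(x-\cdot)$, the field $v=(-\Theta'\nabla f,\Theta\Delta f)$ is divergence free. Hence only $s:=\operatorname{dev}\sigma$ enters (3.1). With summation over $i,j\le d$, we obtain
$$\Delta\lambda_r=\int_0^r\Big[\Theta''\partial_is_{iN}+\Theta'(\Delta s_{NN}-\partial_i\partial_js_{ij})-\Theta\,\Delta\partial_is_{iN}\Big]_r\,dt.\tag{3.6}$$
Each term contains $k\in\{1,2,3\}$ derivatives of $s_r$ and a coefficient bounded by $Cr^{k-3}$. The Cauchy–Schwarz inequality in $t$ and Lemma 3.2 give (i).

For (ii), insert $s=(s-\alpha)+\alpha$ in (3.6) and in its gradient. The first part is estimated pointwise by (2.2), since $|s-\alpha|\le1$. The second part is estimated in $L^2$ as before.

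Finally, $\nabla\lambda_r=\nabla\lambda_1-2\int_r^1\rho\nabla\Delta\lambda_\rho\,d\rho$ and $|\nabla\lambda_1|\le CP$. So the pointwise bound in (iii) holds with $\tilde b(r)=2\int_r^1\frac r\rho\,b(\rho)\frac{d\rho}\rho$. This function satisfies $\|\tilde b(r)\|_2^2\le4\int_r^1\frac r\rho\|b(\rho)\|_2^2\frac{d\rho}\rho$, and Fubini's theorem finishes the proof. $\square$

## 4. A LOWER BOUND FOR THE CONTACT AREA

Let $\Phi$ have a locally Lipschitz derivative on $(0,\infty)$. By (2.2) and integration by parts,
$$\int\Phi(\lambda_r)\,dx-\int\Phi(\lambda_1)\,dx=2\int_r^1\!\!\int\Phi''(\lambda_\rho)\,|\rho\nabla\lambda_\rho|^2\,dx\,\frac{d\rho}\rho.\tag{4.1}$$

**Proposition 4.1** (Growth of the pressure). *For $0<r\le1$,*
$$4\int_r^1\|\rho\nabla\lambda_\rho\|_2^2\,\frac{d\rho}\rho\le\|\lambda_r\|_2^2\le C\Big(P^2+P\sqrt{\log(1/r)}+\eta\int_r^1\frac{I(\rho)}{\rho^2}\,d\rho\Big).$$

*Proof.* By (4.1) with $\Phi(s)=s^2$, the left-hand side equals $\|\lambda_r\|_2^2-\|\lambda_1\|_2^2$. Since $\|\lambda_1\|_\infty\le CP$, it remains to bound the left-hand side, and we may assume $r<1$.

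Put $M:=\sqrt{\log(1/r)}$. Take $\Phi''=1_{(0,M)}$ with $\Phi(0)=\Phi'(0)=0$, so that $0\le\Phi(s)\le Ms$. Then (4.1) gives
$$2\int_r^1\!\!\int_{\{\lambda_\rho<M\}}|\rho\nabla\lambda_\rho|^2\,dx\,\frac{d\rho}\rho\le MP.$$
The set $\{\lambda_\rho\ge M\}$ has measure at most $P/M$. By Lemma 3.3(iii),
$$\int_{\{\lambda_\rho\ge M\}}|\rho\nabla\lambda_\rho|^2\,dx\le C\big(P/M+P^2\rho^2+\|\tilde b(\rho)\|_2^2\big).$$
Integrating against $d\rho/\rho$ over $(r,1)$ proves the assertion. $\square$

We measure the slope of the obstacle by
$$S(\psi):=\int_0^\infty\max_{\mathbb T}(\psi-\psi_r)\,\frac{dr}{r^2}.$$
By (3.4),
$$\int_0^1I(\rho)\rho^{-2}\,d\rho\le\sqrt2\,P\,S(\psi).\tag{4.2}$$

**Theorem 4.2** (Lower bound for smooth obstacles). *Let $\psi\in C^2(\mathbb T)$ with $-\Delta\psi\le\kappa$. Then $\lambda\in L^2(\mathbb T)$ and*
$$\|\lambda\|_2^2\le CP\big(P+\sqrt{\log(2+\kappa)}+\eta S(\psi)\big).$$
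*Consequently, every Borel set that carries at least half of the load has area at least*
$$\frac{cP}{P+\sqrt{\log(2+\kappa)}+\eta S(\psi)}.$$

*Proof.* Put $r_0:=1/(2+\kappa)$. Comparing Fourier multipliers, we find
$$\|\lambda\|_2^2\le C\|\lambda_{r_0}\|_2^2+C\int_0^{r_0}r^4\|\Delta\lambda_r\|_2^2\,\frac{dr}r.$$
Since $\psi-\psi_{\sqrt2r}\le2\kappa r^2$, we have $I(r)\le2\kappa Pr^2$. By Lemma 3.3(i), the integral is at most $C\kappa Pr_0\le CP$. The first term is controlled by Proposition 4.1 and (4.2). The area bound follows from the Cauchy–Schwarz inequality. $\square$

## 5. ROUGH OBSTACLES

Fix a profile $\varphi\in C(\mathbb T)$ and a Hurst exponent $H\in(0,1)$. The normalized slope and the truncated normalized curvature at scale $r$ are the functions
$$X(r):=r^{1-H}|\nabla\varphi_r|,\qquad Y(r):=\min\{1,\ r^{2-H}|\Delta\varphi_r|\}\tag{5.1}$$
on $\mathbb T$. We require that, on average over windows much larger than $r$, the first is not large and the second is not small. A summable amount of exceptions is allowed.

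**Assumption 5.1** (Homogeneous roughness). *There is $\Lambda\ge1$ such that, with $R(r):=r\exp(|\log r|^{1/4})$,*
$$\int_0^1\!\!\int_{\mathbb T}\Big(\big[G_{R(r)}*X(r)^8-\Lambda\big]^++\big[\Lambda^{-1}-G_{R(r)}*Y(r)\big]^+\Big)\,dx\,\frac{dr}r<\infty.$$

This condition involves the obstacle only. It is verified for the two standard models of roughness in section 7. In the next two theorems and in the appendices, $c$ and $C$ may also depend on $H$ and $\Lambda$. They do not depend on the amplitude $a$ or on the load.

**Theorem 5.2** (Area law). *Let Assumption 5.1 hold and let $a,P>0$. There is $\zeta_0$ such that the following holds for all $\zeta\ge\zeta_0$. Suppose that $\psi=a\varphi_{1/\zeta}+\mathrm{const}$ produces the load $P$, and that $\eta\in[0,1]$ satisfies*
$$\eta S(\psi)\le\sqrt{\log\zeta}.\tag{5.2}$$

(i) *The load-bearing area satisfies*
$$\frac{cP}{\sqrt{\log\zeta}}\le|\{\lambda>1\}|\le\int_{\mathbb T}\min(\lambda,1)\,dx\le\frac{CP}{\sqrt{\log\zeta}}.$$

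(ii) *For $1\le M\le\sqrt{\log\zeta}$, the load carried outside the set*
$$\big\{M^{-1}\sqrt{\log\zeta}<\lambda\le M\sqrt{\log\zeta}\big\}$$
*is at most $CP/M$.*

*Proof.* See appendix A. $\square$

Condition (5.2) always holds in perfect plasticity. By (i), the set $\{\lambda>\delta\}$ has area of the same order for every fixed $\delta\in(0,1]$. By (ii), so does the smallest set carrying any fixed fraction in $(0,1)$ of the load. Part (ii) also shows that the factor $\sqrt{\log(2+\kappa)}$ in Theorem 4.2 is of optimal order.

We now remove the cut-off. Along a minimizing sequence of (EP), the traces $u_N|_{\Gamma_c}$ are bounded in $L^1(\mathbb T)$, because they lie above $\psi$ and have bounded mean. Any weak-$*$ cluster point of these traces in the space of measures is called a *surface displacement*.

**Theorem 5.3** (Fractal limit). *Let Assumption 5.1 hold, let $\eta=0$, and suppose that $\psi=a\varphi+\mathrm{const}$, $a>0$, produces a load $P>0$.*

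(i) *For all sufficiently small $r$, the conclusions of Theorem 5.2 hold with $\lambda_r$ in place of $\lambda$ and $1/r$ in place of $\zeta$. The measure $\lambda$ is singular with respect to Lebesgue measure.*

(ii) *Every ball of radius $r\le1$ has $\lambda$-measure at most $Cr^d(P+\log(1/r))$. In particular, $\lambda$ vanishes on Borel sets of Hausdorff dimension less than $d$.*

(iii) *Every surface displacement $w$ belongs to $L^1(\mathbb T)$ and satisfies $w>\psi$ almost everywhere.*

*Proof.* See appendix B. $\square$

## 6. AUXILIARY RESULTS ON THE BOUNDARY LAYER

In this section $\psi\in C(\mathbb T)$ is arbitrary. Since Korn's inequality fails in $L^1$, we use a trace estimate for mollified fields.

**Lemma 6.1** (Traces). *For $v\in V$, $0<r\le1$, $0\le t\le r$ and $q\in\{1,2\}$,*
$$\|r\,\nabla\cdot v'_r(\cdot,t)\|_q+\|r^2\Delta(v_N)_r(\cdot,t)\|_q\le C\int_0^r\|\varepsilon(v)(\cdot,s)\|_q\,ds.$$

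*Proof.* Denote the last integral by $M$. Put $e:=\varepsilon(v_r)$, $f:=\nabla\cdot v_r'=\sum_{i\le d}e_{ii}$ and $h:=\Delta(v_N)_r$. Then
$$\partial_th=\Delta e_{NN},\qquad\partial_tf=2\sum_{i\le d}\partial_ie_{iN}-h.$$
Choose $\vartheta\in C_c^\infty(0,r)$ with $\int\vartheta=1$ and $|\vartheta|+r|\vartheta'|\le C/r$. The second identity gives
$$\int\vartheta h\,dt=\int\Big(2\vartheta\sum_{i\le d}\partial_ie_{iN}+\vartheta'f\Big)dt,$$
whose $L^q$ norm is at most $CM/r^2$ by (2.2). The first identity gives $\int_0^r\|\partial_th\|_q\,dt\le CM/r^2$. Hence $\|h(\cdot,t)\|_q\le CM/r^2$ on $[0,r]$.

It follows that $\int_0^r\|\partial_tf\|_q\,dt\le CM/r$. Together with $\|\int\vartheta f\,dt\|_q\le CM/r$, this bounds $f$. $\square$

For a feasible $u$, we define the gap and the energy in the layer of thickness $\ell$ by
$$g:=u_N|_{\Gamma_c}-\psi\ge0,\qquad D(\ell):=\int_{\mathbb T\times(0,\ell)}W(\varepsilon(u)).$$
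Where it is loaded, the body must either follow the roughness, which costs energy, or leave a gap. The next inequality bounds both effects in terms of $I$.

**Proposition 6.2** (Boundary layer inequality). *Let $u$ be feasible with $E(u)\le E_*+\delta$. For $0<\ell\le r\le1$,*
$$D(\ell)+\int g_r\lambda_r\,dx\le2\delta+2I(r)+C\ell\Big(\int_r^1\frac{D(\rho)+I(\rho)}{\rho^2}\,d\rho+(1+P)^2\log\frac er+PE(u)\Big).$$

*Proof.* The shifted field $v(x,t):=u(x,t+\ell)$ lies in $V$ and has energy $E(u)-D(\ell)$. Its normal trace is $\psi+g+\int_0^\ell\partial_tu_N\,dt$. Write $\partial_tu_N=\operatorname{div}u-f$ with $f:=\nabla\cdot u'$. Then (3.2) at the scale $\sqrt2r$ yields
$$D(\ell)+\int g_r\lambda_r\,dx\le\delta+I(r)-\int_0^\ell\!\!\int\lambda_{\sqrt2r}\operatorname{div}u\,dx\,dt+\int_0^\ell\!\!\int\lambda_rf_r\,dx\,dt.\tag{6.1}$$
By (2.1), the term with $\operatorname{div}u$ is at most $\frac12D(\ell)+C\ell\|\lambda_r\|_2^2$, and Proposition 4.1 bounds $\|\lambda_r\|_2^2$.

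For the last term fix $t\le\ell$. By (2.2),
$$\int\lambda_rf_r\,dx=\int\lambda_1f_1\,dx-4\int_r^1\rho\int\Delta\lambda_\rho\,f_\rho\,dx\,d\rho.$$
For $r\le\rho\le1$, Lemma 6.1 and (2.1) give
$$\rho\|f_\rho\|_1\le C(D(\rho)+\rho),\qquad\sqrt\eta\,\rho\|f_\rho\|_2\le C\sqrt{\rho D(\rho)}.$$
Thus $|\int\lambda_1f_1\,dx|\le CP(E(u)+1)$. By Lemma 3.3(ii),
$$\rho\Big|\int\Delta\lambda_\rho\,f_\rho\,dx\Big|\le\frac C{\rho^2}\Big(D(\rho)+\rho+\sqrt{I(\rho)D(\rho)}\Big).$$
Insert these bounds in (6.1), absorb $\frac12D(\ell)$, and multiply by two. $\square$

## 7. EXAMPLES

In this section constants may depend on the parameters of the example.

**Example (a) – Weierstrass profiles.** Let $b\ge2$ be an integer, let $k_j\in\mathbb Z^d$ with $|k_j|=b^j$, and let the phases $\vartheta_j$ be arbitrary. Then
$$\varphi(x)=\sum_{j\ge0}b^{-jH}\cos(2\pi k_j\cdot x+\vartheta_j)$$
satisfies Assumption 5.1.

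Indeed, termwise estimation gives $X(r)\le C$. Further,
$$Z:=-r^{2-H}\Delta\varphi_r=\sum_jf_j\cos(2\pi k_j\cdot x+\vartheta_j),\qquad f_j:=4\pi^2(b^jr)^{2-H}e^{-4\pi^2b^{2j}r^2}.$$
For $r\le1$ we have $\sum f_j\le C$ and $\sum f_j^2\ge c$. In $Z^2$, a nonconstant term arising from indices $i\le j$ has frequency at least $b^j/2$. Therefore
$$G_R*Z^2\ge\tfrac12\sum_jf_j^2-C\sum_jf_je^{-\pi^2b^{2j}R^2}\ge c-C(r/R)^{2-H}.$$
Since $Z$ is bounded, $Y(r)\ge cZ^2$. For a suitable $\Lambda$, the integrand in Assumption 5.1 is thus bounded and vanishes for small $r$.

For $\psi=a\varphi_{1/\zeta}$ we have $|\psi-\psi_r|\le Ca\min(r^H,r^2\zeta^{2-H})$, and hence $S(\psi)\le Ca\zeta^{1-H}$. So (5.2) holds if the hardening modulus times the characteristic slope $a\zeta^{1-H}$ is at most $c\sigma_y\sqrt{\log\zeta}$.

**Example (b) – Gaussian surfaces.** Let $\varphi$ be the continuous version of a centered stationary Gaussian field on $\mathbb T$ with covariance $\sum_{k\ne0}s_ke^{2\pi ik\cdot(x-y)}$, where
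$$c|k|^{-d-2H}\le s_k\le C|k|^{-d-2H}.$$
Then Assumption 5.1 holds almost surely, with a deterministic $\Lambda$.

To see this, let $Z$ be one of the fields $r^{1-H}\partial_i\varphi_r$ or $r^{2-H}\Delta\varphi_r$, with $r\le1$. Its covariance function $\varrho$ has Fourier coefficients
$$0\le z_k\le Cr^\gamma|k|^{\gamma-d}e^{-r^2|k|^2},\qquad\gamma:=1-H.$$
Thus $\varrho(0)\le C$. For the last field also $\varrho(0)\ge c$.

Let $R=R(r)$, and note that $R\le e$. Splitting the sum at $|k|=1/R$ gives $\sum_kz_ke^{-8\pi^2R^2|k+l|^2}\le C(r/R)^\gamma$ for every $l\in\mathbb Z^d$. Hence
$$\int G_{\sqrt2R}\,\varrho^2\,dx=\sum_{k,l}z_kz_le^{-8\pi^2R^2|k+l|^2}\le C(r/R)^\gamma.$$
Let $F(z)=z^8$ or $F(z)=\min(1,|z|)$. Expansion in Hermite polynomials gives
$$\big|\operatorname{Cov}\big(F(Z(x)),F(Z(y))\big)\big|\le\frac{|\varrho(x-y)|}{\varrho(0)}\operatorname{Var}F(Z(0))\le C|\varrho(x-y)|.$$
At every point, $G_R*F(Z)$ therefore has variance at most $C\int G_{\sqrt2R}|\varrho|\,dx\le C(r/R)^{\gamma/2}$.

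Now $X(r)^8\le d^3\sum_i(r^{1-H}\partial_i\varphi_r)^8$. Choose $\Lambda$ larger than the expectation of this sum and than $1/\mathbb E\,Y(r)$, uniformly in $r$. The integrand in Assumption 5.1 then has expectation at most $C\exp(-\frac\gamma4|\log r|^{1/4})$. This is integrable against $dr/r$, which proves the claim.

**Outlook.** For $\eta=0$, Proposition 4.1 and Theorem 5.3(ii) use only equilibrium, the sign of $\lambda$ and the yield condition. They therefore hold at each instant of any frictionless, perfectly plastic loading history of the layer. The upper bound for the area uses the minimum principle (3.2) of a single step. We do not know whether it persists for the Prandtl–Reuss evolution, in which later coarse-scale flow may erase earlier fine-scale stresses. It is also open whether $\sqrt{\log\zeta}\int\min(\lambda,1)\,dx$ converges as $\zeta\to\infty$.

## APPENDIX A. PROOF OF THEOREM 5.2

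Steps 1–5 cover two cases at once:

- the setting of Theorem 5.2, with $n:=\log\zeta\ge1$;
- the setting of Theorem 5.3, with $\zeta:=\infty$, $\varphi_0:=\varphi$ and arbitrary $n\ge1$.

Constants in $O(\cdot)$ may also depend on $\varphi$, $a$ and $P$. They do not depend on $n$, $\eta$ or the additive constant in $\psi$. From now on $X$ and $Y$ denote the quantities (5.1) for $\varphi_{1/\zeta}$, and $X^\varphi$ and $Y^\varphi$ those for $\varphi$. We put
$$\langle F\rangle:=\int_{e^{-n}}^1\int_{\mathbb T}F(r,x)\,dx\,\frac{dr}r,\qquad m(r):=\min(\lambda_r,1),\qquad A(r):=\int m(r)\,dx,$$
$$T:=\langle m\rangle,\qquad\mathcal I:=\int_{e^{-n}}^1r^{-H}I(r)\,\frac{dr}r.$$
By (3.3), $E_*=O(1)$. Proposition 4.1, together with (4.2) and (5.2) if $\eta>0$, gives
$$4\int_r^1\|\rho\nabla\lambda_\rho\|_2^2\,\frac{d\rho}\rho\le\|\lambda_r\|_2^2\le CP\big(P+\sqrt{\log(1/r)}+\sqrt n\big),\qquad0<r\le1.\tag{A.1}$$

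**Step 1: Roughness of the smoothed profile.** Put $L:=2\exp(n^{1/4})$. We claim that
$$\int_{r_1}^{r_2}\|X(r)\|_8^8\,\frac{dr}r\le\Lambda\log\frac{r_2}{r_1}+O(1)\qquad(0<r_1<r_2\le1),\tag{A.2}$$
$$\Big\langle[G_{Lr}*X^8-\Lambda]^++\big[\tfrac1{2\Lambda}-G_{Lr}*Y\big]^+\Big\rangle=O(1).\tag{A.3}$$
The first bound follows from Assumption 5.1 and $\|X(r)\|_8\le\|X^\varphi(r)\|_8$.

For the second, let $e^{-n}\le r\le\frac12$ and $\tilde r:=(r^2+\zeta^{-2})^{1/2}\in[r,\sqrt2r]$. Then
$$X(r)\le X^\varphi(\tilde r),\qquad Y(r)\ge\tfrac12Y^\varphi(\tilde r),\qquad Lr\ge R(\tilde r),\qquad\frac{dr}r\le2\,\frac{d\tilde r}{\tilde r}.$$
By Jensen's inequality, enlarging the window does not increase the spatial integrals in Assumption 5.1. This gives (A.3) on that range of $r$. The range $r\ge\frac12$ is covered by (A.2).

**Step 2: The loaded region sees typical roughness.** We show that
$$\langle mX^2\rangle\le CT+O(n^{7/16}),\qquad T\le C\langle mY\rangle+O(n^{1/4}).\tag{A.4}$$
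Let $\Psi(s):=s-s\log s$ for $0<s\le1$ and $\Psi(s):=1$ for $s\ge1$. For all $s,z>0$,
$$\Big(\sqrt{\min(s,1)}-\sqrt{\min(z,1)}\Big)^2\le\Psi(s)+\Psi'(s)(z-s)-\Psi(z).\tag{A.5}$$
For $s,z\le1$ this is the elementary inequality $(\sqrt s-\sqrt z)^2\le z\log(z/s)-z+s$. The other cases follow because truncating $s$ and $z$ at $1$ does not increase the right-hand side.

Put $r':=r\sqrt{1+L^2}$ and $k:=\log(r'/r)=O(n^{1/4})$. For any measurable $F$ with values in $[0,1]$, a change of variables gives
$$\Big|\int_{e^{-n}}^1\big(F(r')-F(r)\big)\frac{dr}r\Big|\le k.\tag{A.6}$$
On $\mathbb T\times\mathbb T\times(e^{-n},1)$ define
$$d\nu:=G_{Lr}(x-y)\,dx\,dy\,\frac{dr}r,\qquad\beta:=\Big(\sqrt{m(r',x)}-\sqrt{m(r,y)}\Big)^2\le1.$$
Integrate (A.5) with $s=\lambda_{r'}(x)$ and $z=\lambda_r(y)$ against $\nu$. The linear term drops out, because $\lambda_{r'}=G_{Lr}*\lambda_r$. Hence (A.6), applied to $F(r)=\int\Psi(\lambda_r)\,dx$, gives $\int\beta\,d\nu\le k$.

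Next, $m(r,y)\le2m(r',x)+2\beta$ and $X^2\le1+X^8$. Using (A.3), (A.6) for $F=A$, and Hölder's inequality, we obtain
$$\langle mX^2\rangle\le2\int\big(m(r',x)+\beta\big)X(r,y)^2\,d\nu\le2(1+\Lambda)(T+k)+O(1)+2k^{3/4}\langle X^8\rangle^{1/4}.$$
The last term is $O(n^{7/16})$ by (A.2). Similarly, $m(r',x)\le2m(r,y)+2\beta$ and $Y\le1$ yield
$$2\langle mY\rangle\ge\int m(r',x)Y(r,y)\,d\nu-2k\ge\frac{T-k}{2\Lambda}-2k-O(1).$$
This proves (A.4).

**Step 3: Roughness forces the pressure to do work.** Let $u$ be feasible with $E(u)\le E_*+e^{-n}$, and put
$$\mathcal D:=\int_{e^{-n}}^1r^{-H}D(r)\,\frac{dr}r,\qquad\mathcal G:=\int_{e^{-n}}^1r^{-H}\int g_r\lambda_r\,dx\,\frac{dr}r.$$
Apply Proposition 6.2 with $\ell=\theta r$, where $\theta\in(0,1)$, and integrate against $r^{-H}dr/r$ over $(e^{-n},1)$. Since $D\le E(u)$,
$$\int_{e^{-n}}^1r^{-H}D(\theta r)\,\frac{dr}r\ge\theta^H\mathcal D-\frac{E(u)}H.$$
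By Fubini's theorem,
$$\int_{e^{-n}}^1r^{1-H}\int_r^1\frac{D(\rho)+I(\rho)}{\rho^2}\,d\rho\,\frac{dr}r\le\frac{\mathcal D+\mathcal I}{1-H}.$$
The remaining terms contribute $O(1)$. Therefore
$$\theta^H\mathcal D+\mathcal G\le2\mathcal I+C\theta(\mathcal D+\mathcal I)+O(1).$$
Because $H<1$, we can fix $\theta$ with $C\theta\le\theta^H/2$. It follows that
$$\mathcal D+\mathcal G\le C\mathcal I+O(1).\tag{A.7}$$

On $\Gamma_c$ we have $\psi=u_N-g$ with $g\ge0$. Hence (2.2) gives
$$ar^HY(r)\le|r^2\Delta\psi_r|\le|r^2\Delta(u_N)_r|+Cg_{\sqrt3r}.$$
Multiply by $m(r)$, using $m\le1$ in the first term and $m\le\lambda_r$ in the second. By Lemma 6.1 and (2.1),
$$ar^H\int m(r)Y(r)\,dx\le C(D(r)+r)+C\int g_{\sqrt2r}\lambda_{\sqrt2r}\,dx.$$
We integrate this against $r^{-H}dr/r$ for $e^{-n}<r\le1/\sqrt2$, and use $mY\le1$ for larger $r$. With (A.7) this yields
$$a\langle mY\rangle\le C\mathcal I+O(1).\tag{A.8}$$

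**Step 4: Work requires pressure fluctuations.** For $J\ge0$, Fubini's theorem gives
$$H\int_{e^{-n}}^1r^{-H}\!\int_0^r\rho^HJ(\rho)\frac{d\rho}\rho\frac{dr}r\le\int_{e^{-n}}^1J\,\frac{d\rho}\rho+\sum_{j\ge0}e^{-Hj}\int_{e^{-n-j-1}}^{e^{-n-j}}J\,\frac{d\rho}\rho.\tag{A.9}$$
Take $J(\rho):=\int X(\rho)|\rho\nabla\lambda_\rho|\,dx$. By (3.4), $I(r)\le4a\int_0^r\rho^HJ(\rho)\,d\rho/\rho$. By the Cauchy–Schwarz inequality, (A.1) and (A.2), the $j$th integral in the sum is $O((n+j)^{1/4})$. Hence
$$\mathcal I\le Ca\,\langle mX^2\rangle^{1/2}\big\langle|r\nabla\lambda_r|^2/m\big\rangle^{1/2}+O(n^{1/4}).$$
We have $1/m\le1-\Psi''(\lambda_r)$. The contribution of $-\Psi''$ is at most $\frac12$, by (4.1) with $\Phi=-\Psi$. The other contribution is bounded by (A.1). Consequently,
$$\mathcal I\le Ca\,\langle mX^2\rangle^{1/2}\big(P\sqrt n+O(1)\big)^{1/2}+O(n^{1/4}).\tag{A.10}$$

**Step 5: The upper bound.** Combine (A.4), (A.8) and (A.10). The amplitude cancels in the main term, and we obtain
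$$T\le C\big(T+O(n^{7/16})\big)^{1/2}\big(P\sqrt n+O(1)\big)^{1/2}+O(n^{1/4}).$$
Young's inequality, followed by (A.4) and (A.10) once more, gives
$$T\le CP\sqrt n+O(n^{7/16}),\qquad\mathcal I=O(\sqrt n).\tag{A.11}$$
By Jensen's inequality $A$ is nondecreasing, so $nA(e^{-n})\le T$. Therefore
$$A(e^{-n})\le CP/\sqrt n\qquad\text{for all sufficiently large }n.\tag{A.12}$$

**Step 6: Conclusion for finite $\zeta$.** We have $\kappa:=\|\Delta\psi\|_\infty\le Ca\|\varphi\|_\infty\zeta^2$. For large $n$ it follows that $\log(2+\kappa)\le3n$ and $P\le\sqrt n$. Theorem 4.2, Jensen's inequality and (A.12) then give
$$\|\lambda\|_2^2\le CP\sqrt n,\qquad\int\min(\lambda,1)\,dx\le CP/\sqrt n.\tag{A.13}$$
For $1\le M\le\sqrt n$ we infer
$$\int_{\{\lambda\le\sqrt n/M\}}\lambda\,dx\le\frac{\sqrt n}M\int\min(\lambda,1)\,dx\le\frac{CP}M,\qquad\int_{\{\lambda>M\sqrt n\}}\lambda\,dx\le\frac{\|\lambda\|_2^2}{M\sqrt n}\le\frac{CP}M.$$
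This is (ii).

Fix $M$ so that the two bounds add up to at most $P/2$. For $\sqrt n\ge M$, the set in (ii) is contained in $\{\lambda>1\}$ and carries at least half of the load. Its area is therefore at least $P/(2M\sqrt n)$. Together with (A.13), this proves (i). $\square$

## APPENDIX B. PROOF OF THEOREM 5.3

We keep the notation of appendix A, with $\zeta=\infty$.

**Step 1: Assertion (i).** By (A.1) and (A.12), the bounds (A.13) hold for $\lambda_{e^{-n}}$ when $n$ is large. The rest of Step 6 applies unchanged. If $f$ is the density of the absolutely continuous part of $\lambda$, then
$$\int\min(f,1)\,dx\le\int\min(f_r,1)\,dx\le A(r)\to0\qquad\text{as }r\to0.$$
Hence $f=0$.

**Step 2: Assertion (ii).** For $\eta=0$, Lemma 3.3(ii) gives $|\partial_r\lambda_r|\le C/r$. Thus $\lambda_r\le C(P+\log(1/r))$. Since $G_r(x)\ge cr^{-d}$ for $|x|\le r$, the bound for balls follows. The statement on Hausdorff dimension follows from it by covering with balls.

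**Step 3: The surface displacement is smoother than the obstacle.** Let $w$ be the weak-$*$ limit of the normal traces of a minimizing sequence, and put $\omega(r):=r^{2-H}\|\Delta w_r\|_1$. For each $n$, estimate (A.7) applies to all but finitely many members of the sequence. Lemma 6.1, (2.1), (A.11) and Fatou's lemma give
$$\int_{e^{-n}}^1\omega(r)\,\frac{dr}r=O(\sqrt n)\qquad\text{for all }n\ge1.\tag{B.1}$$
In particular $\|\partial_rw_r\|_1=2r^{H-1}\omega(r)$ is integrable near $r=0$. Hence $w\in L^1(\mathbb T)$ and $\|w-w_r\|_1\le2\int_0^r\rho^H\omega(\rho)\,d\rho/\rho$. By (A.9),
$$\int_{e^{-n}}^1r^{-H}\|w-w_r\|_1\,\frac{dr}r=O(\sqrt n).\tag{B.2}$$

**Step 4: Assertion (iii).** Put $g:=w-\psi\ge0$ and $Z:=\{g=0\}$. The norm $\|\nabla\psi_r\|_2$ is nonincreasing in $r$, so (A.2) on $(r/e,r)$ gives $\|\nabla\psi_r\|_2=O(r^{H-1})$. By (2.2),
$$\|\psi-\psi_r\|_2\le C\int_0^r\|\nabla\psi_{\rho/\sqrt2}\|_2\,d\rho=O(r^H).$$
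For smooth $f$ we also have $\int f(\psi-\psi_r)\,dx=O(r^2)$. Thus $r^{-H}(\psi-\psi_r)\rightharpoonup0$ in $L^2(\mathbb T)$ as $r\to0$. Since $g=0$ on $Z$, it follows that
$$\int_Zg_r\,dx=\int_Z(w_r-w)\,dx+\int_Z(\psi-\psi_r)\,dx\le\|w-w_r\|_1+o(r^H).$$
As in Step 3 of appendix A, $ar^HY(r)\le|r^2\Delta w_r|+Cg_{\sqrt3r}$. Integrating over $Z$ and using (B.1) and (B.2), we obtain
$$\langle1_ZY\rangle=o(n)\qquad\text{as }n\to\infty.$$

On the other hand, $0\le Y\le1$ implies
$$\int_ZY(r)\,dx\ge\int_ZG_{R(r)}*Y(r)\,dx-\|1_Z-G_{R(r)}*1_Z\|_1.$$
The last norm tends to zero as $r\to0$, because $R(r)\to0$. Assumption 5.1 therefore yields $\langle1_ZY\rangle\ge n|Z|/\Lambda-o(n)$. Hence $|Z|=0$. $\square$
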